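# Hebbian networks on scale-free graphs: local read-out up to the Shannon limit at large connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well $p$ random patterns can be recalled from noiseless Hebbian synapses on a sparse graph, when recall is not restricted to the relaxation of one spin configuration. The graph is uniformly random given its degrees, with a structural cutoff. We let the size $N$ diverge first and then $p$, at load $p/\langle k\rangle\sim\frac R4\log_2p$ and with a convergent rescaled degree distribution. The Shannon limit is $R=1$. Given the stored bits of an arbitrarily small fraction of the neurons, we find the best overlap of local and of unrestricted read-outs, for all but countably many $R$. Local read-outs reach overlap one for every $R<1$ if and only if the limiting degree distribution is the pure power law with exponent 3. If it has finite variance, as for Poissonian graphs, their overlap tends to zero for every $R>0$. On Barabási–Albert graphs with $R<1$ and large $p$, any one pattern can be recalled almost perfectly from an arbitrarily weak noisy copy, in time linear in $N$. The cost per neuron of our read-outs is at least exponential in $p$.

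## 1. Introduction

The performance of an associative memory depends on how patterns are written into the synapses, on how the neurons are wired, and on how the patterns are read back. In Hopfield's model [1] the writing is Hebbian and the reading is relaxation to an attractor. For fully connected [2], extremely diluted [3, 4] and Poissonian [5] architectures, retrieval then stops at a load $\alpha=p/\langle k\rangle$ of order one. A Hebbian synapse, however, has an entropy of about $\frac12\log_2p$ bits. Counting alone would allow $\alpha\approx\frac14\log_2p$.

Pérez Castillo, Wemmenhove, Hatchett, Coolen, Skantzos and Nikoletopoulos [6] gave the replica-symmetric solution on random graphs with an arbitrary degree distribution. They found that power laws $P(k)\sim k^{-\gamma}$ enlarge the retrieval phase but reduce the overlaps. They left open whether fat tails can be put to use in a memory. Simulations [7] and later replica work [8] likewise find partial or imperfect recall. Rigorous capacity bounds for the usual dynamics on power-law graphs, with degrees growing with $N$, are given in [9]. Recall has also been treated as Bayesian inference, for a bounded number of patterns in dense networks [10], and by replica and message-passing methods on regular graphs at finite $\alpha$ [11].

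Several of our tools come from outside neural network theory. Recovering the bits of one neuron from known neighbours is a coin-weighing problem [12, 13], and such noiseless problems have all-or-nothing transitions [14]. Solving vertices one after another is the cascade that Meka, Jain and Dhillon [15] introduced for completing real low-rank matrices. They analysed it on power-law graphs and conjectured that it needs an optimal number of entries under preferential attachment. Its recursion is that of bootstrap percolation [16]. Irregular degrees are a standard route to capacity for erasure codes [17, 18], where iterative and optimal decoding are related by a Maxwell construction [19].

Here we keep the Hebbian synapses and the graph ensemble of [6], and optimize over the read-out. We work at large connectivity, with $\alpha\sim\frac R4\log_2p$ and a vanishing cue. The answer depends on one curve: the fraction $g(s)$ of synapses that lie among the $sN$ best connected neurons. For all but countably many $R$,

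- the best local overlap is the point at which $g(s)-Rs$ first starts to decrease;
- the best unrestricted overlap is the point at which $g(s)-Rs$ is largest.

The main work lies in showing that no local algorithm improves on the cascade, and in computing the entropy of the synapses. The power law with $\gamma=3$ has $g(s)=s$. It is the only limiting degree distribution in this ensemble whose synapses can be read locally, with overlap one, up to the Shannon limit. Fat tails can therefore be exploited at no cost in overlap, and their advantage over Poissonian graphs is unbounded. The read-out that achieves this decodes all patterns jointly, and we make no such claim for the single-spin dynamics.

## 2. Model definitions

Neuron $i\in\{1,\dots,N\}$ stores the vector $\xi_i=(\xi_i^1,\dots,\xi_i^p)$. These vectors are uniform on $\{-1,1\}^p$, and independent of each other and of the graph. Each edge carries the bond
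$$J_{ij}=\xi_i\cdot\xi_j .$$
This is the Hebbian case of [6], without the normalizing factor.

For each $p$ we choose a degree distribution $P(k)$ with finite mean $c=\langle k\rangle$. We take degrees $k_1\ge\dots\ge k_N$ whose empirical distribution and mean tend to $P$ and $c$ as $N\to\infty$, with the cutoff $k_1=o(\sqrt N)$. The graph $G$ is uniform among simple graphs with these degrees, and $M$ is its number of edges.

Logarithms are to base 2. Entropy and mutual information are denoted by $H$ and $I$, and $\Pr(X|O)$ is the conditional probability of the realized value of $X$. Put
$$h=\tfrac12\log p,\qquad r=\frac ph,\qquad R_p=\frac{2r}{c}=\frac{4\alpha}{\log p}.$$
A bond is a sum of $p$ independent signs, so it has entropy $h+O(1)$. The rate $R_p=\lim_N pN/(Mh)$ thus compares the number of stored bits with the number of synaptic bits.

Let $k(s)$, $0<s<1$, be the nonincreasing right-continuous function that has distribution $P$ when the *rank* $s$ is uniform. In sections 3 and 4 we assume that, as $p\to\infty$,
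$$R_p\to R\in(0,\infty),\qquad \int_0^1\Big|\frac{k(s)}c-\kappa(s)\Big|\,ds\to0, \tag{1}$$
for a nonincreasing right-continuous *profile* $\kappa$. Then $k(s)/c\to\kappa(s)$ at every continuity point of $\kappa$. Define
$$\ell(s)=\int_0^s\kappa(u)\,du,\qquad g(s)=\ell(s)^2,\qquad g'(s)=2\kappa(s)\ell(s).$$
Note that $g(0)=0$ and $g(1)=1$.

The bonds do not change when patterns are permuted or reversed. We break this symmetry with a weak cue, which plays the part of the generating fields in [6]. Each neuron belongs to a set $C$ independently with probability $\epsilon$, and the vectors $\xi_C$ are disclosed. A *read-out* computes vectors $\hat\xi_i\in\{-1,1\}^p$, possibly at random, from the data $\mathcal D=(G,J,C,\xi_C)$. Its overlap is
$$m=\frac1{pN}\,\mathbb E\sum_i\hat\xi_i\cdot\xi_i .$$
It has *range* $t$ if each $\hat\xi_i$ uses only the data within distance $t$ of $i$. Examples are $t$ steps of parallel Hopfield dynamics started from the cue, and $t$ steps of belief propagation with arbitrarily large messages.

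Let $m_{\rm opt}$ be the best overlap of any read-out. Let $m_{\rm loc}$ be the best overlap at range $t$, in the limit $N\to\infty$ followed by $t\to\infty$. The symbol $o(\cdot)$ refers to $N\to\infty$ followed by $p\to\infty$, at fixed $\epsilon$. Unless stated otherwise, limits of overlaps are taken in this order with $\epsilon\to0$ last, and hold for both upper and lower limits.

We need two standard facts about the ensemble. First, $G$ is a uniform pairing of half-edges conditioned on being simple. For $k_1^2=o(M)$, McKay [21] showed that the pairing is simple with probability
$$\exp\big(-\lambda-\lambda^2+O(k_1^4/M)\big),\qquad\lambda=\frac1{4M}\sum_ik_i(k_i-1).$$
Under our cutoff this is subexponential in $N$.

Second, the neighbourhood of a random vertex in the pairing converges to a branching tree [22]. The root has uniform rank $s$ and $k(s)$ children. Every other vertex has a rank with density $k(s)/c$, and $k(s)-1$ children.

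Switching two pairs changes the number of vertices with a given finite neighbourhood (degrees included) by a bounded amount. The same is true of the number of edges inside a given vertex set. By Azuma's inequality, deviations of order $N$ in these counts are exponentially unlikely, so their limits also hold for $G$. In particular, put $\pi(i)=k_i/2M$ and $A_s=\{1,\dots,\lfloor sN\rfloor\}$. Then $\pi(A_s)=\ell(s)+o(1)$ uniformly in $s$, and $A_s$ contains a fraction $g(s)+o(1)$ of the edges.

## 3. Calculation of the entropy and the overlaps

### 3.1. A single neuron

If $x,x'\in\{-1,1\}^p$ differ in $d\ge1$ places and $U$ is uniform, then
$$\Pr(U\cdot x=U\cdot x')\le\min\{\tfrac12,\,d^{-1/2}\}. \tag{2}$$
The usual coin-weighing argument shows that slightly more than $r$ known neighbours determine a neuron.

**Lemma 1.** *Fix $\delta>0$ and put $n_\delta=\lceil(1+\delta)r\rceil$. Let $x$ be fixed and let $Y_1,\dots,Y_{n_\delta}$ be independent and uniform. For large $p$, the probability that some $x'\neq x$ has $x'\cdot Y_j=x\cdot Y_j$ for all $j$ is at most $2^{1-r/2}$.*

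*Proof.* Put $d_0=p/(\log p)^2$. At most $p^{d_0}=2^{r/2}$ vectors $x'\ne x$ lie within distance $d_0$ of $x$. By (2) they contribute at most $2^{r/2-n_\delta}\le2^{-r/2}$. The others contribute at most $2^pd_0^{-n_\delta/2}=2^{-(\delta-o(1))p}$. ∎

In the other direction, a vector with exponentially many plausible values has an almost completely unpredictable bond to a fresh neighbour. Put $b=\sqrt p/\log p$, so that $\log b=(1-o(1))h$. For a measure $\nu$ on $\{-1,1\}^p$ define
$$f(\nu,u)=\max_{S\subset\mathbb Z,\ |S|\le b}\nu\{x:u\cdot x\in S\}.$$

**Lemma 2.** *Fix $\delta>0$ and let $U$ be uniform.*

*(a) If $\nu$ has mass at most one and no atom larger than $2^{-\delta p}$, then $\mathbb Ef(\nu,U)=o(1)$, uniformly in $\nu$.*

*(b) If $U$ is independent of $(X,O)$, and $\Pr(X|O)\le2^{-\delta p}$ with probability $1-o(1)$, then $H(U\cdot X\,|\,U,O)\ge(1-o(1))h$.*

*Proof.* Choose $\rho>0$ so that a Hamming ball of radius $\rho p$ has at most $2^{\delta p/2}$ points. The Cauchy–Schwarz inequality and (2) give
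$$\mathbb Ef(\nu,U)^2\le b\sum_{x,x'}\nu(x)\nu(x')\Pr(U\cdot x=U\cdot x')\le b\big(2^{-\delta p/2}+(\rho p)^{-1/2}\big)=o(1).$$

For (b), let $\nu$ be the law of $X$ given $O$, restricted to its atoms of size at most $2^{-\delta p}$. Given $(U,O)$, at most $b$ values of $U\cdot X$ have probability above $1/b$. By (a), the realized value is among them with probability $o(1)$. Hence the entropy is at least $(1-o(1))\log b$. ∎

Next we allow arbitrary partial knowledge of the neighbours. Let $X$ be uniform. Let $(Y_j,D_j)$, $j\le n$, be independent copies of a pair $(Y,D)$, independent of $X$, where $Y$ is uniform and $D$ is discrete side information. We assume *gauge symmetry*: the multiplicative group $\{-1,1\}^p$ acts on the values of $D$, and $(xY,xD)$ has the law of $(Y,D)$ for each $x$. Put $Z_j=X\cdot Y_j$ and $O=(D_j,Z_j)_{j\le n}$.

**Lemma 3.** *Fix $\delta,\Lambda>0$. Suppose that $n\le\Lambda r$ and $n\,I(Z_1;X,D_1)\le(1-4\delta)p$. Then, for an independent uniform $U$,*
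$$I(U\cdot X;U,O)=o(h),\qquad\frac1p\sum_{\mu=1}^pI(X^\mu;O)=o(1),$$
*uniformly in $n$ and in the law of $(Y,D)$.*

*Proof.* Let $\imath_j=\log[\Pr(Z_j|X,D_j)/\Pr(Z_j)]$. Given $X=x$, these variables are independent, and by gauge symmetry their law does not depend on $x$. Their mean is $I(Z_1;X,D_1)$. For $y>0$,
$$\Pr(\imath_j<-y)\le2^{-y},\qquad\Pr\big(\imath_j>\log(p+1)+y\big)\le2^{-y}.$$
The first bound is Markov's inequality. The second holds because $\imath_j\le-\log\Pr(Z_j)$ and $Z_j$ takes $p+1$ values. Thus $\sum_j\imath_j$ has variance $O(rh^2)=o(p^2)$.

By Bayes' rule,
$$\Pr(X|O)=2^{-p+\sum_j\imath_j}\,\frac{\prod_j\Pr(Z_j)}{\Pr(Z_1,\dots,Z_n|D_1,\dots,D_n)} .$$
The last fraction has mean at most one. Hence $\Pr(X|O)\le2^{-3\delta p}$ with probability $1-o(1)$, and Lemma 2(b) gives the first claim.

Let $B$ be a set of at most $\delta p$ coordinates. Then $\Pr(X^B|O)\ge2^{-2\delta p}$, except with probability at most $2^{-\delta p}$. So $\Pr(X|O,X^B)\le2^{-\delta p}$ with probability $1-o(1)$. The same holds, uniformly in $j$, for the initial part $O_{<j}$ of the observations. Applying Lemma 2(b) with $U=Y_j$ gives
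$$I(X^B;O)=\sum_jI(X^B;Z_j|D_j,O_{<j})\le\sum_j\big[H(Z_j)-H(Z_j|Y_j,O_{<j},X^B)\big]=o(p).$$
The coordinates of $X$ are independent, so $\sum_{\mu\in B}I(X^\mu;O)\le I(X^B;O)$. A bounded number of such sets $B$ covers all coordinates. ∎

We convert information into overlap by Pinsker's inequality: a uniform sign about which one has information $I$ can be guessed with overlap at most $\sqrt{2I}$.

### 3.2. Local read-outs

The *cascade* starts by declaring the cued neurons solved. In each round, an unsolved neuron $i$ examines the equations $x\cdot\xi_j=J_{ij}$ for its solved neighbours $j$. If they have exactly one solution $x\in\{-1,1\}^p$, it adopts $x$ and becomes solved. A solved neuron is always correct. Neurons that are unsolved after $t$ rounds output random signs. This read-out has range $t$.

Define the nonincreasing function
$$s_{\rm loc}(R)=\inf\{s\in(0,1):g'(s)<R\},\qquad\inf\emptyset=1 .$$

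**Theorem 1.** *Under (1), the limiting values of $m_{\rm loc}$ lie between $s_{\rm loc}(R+)$ and $s_{\rm loc}(R)$, and the cascade achieves the lower bound. In particular, $m_{\rm loc}\to s_{\rm loc}(R)$ for all but countably many $R$.*

*Proof.* By section 2 we may work on the branching tree.

*Lower bound.* Let $q_t$ be the probability that a non-root vertex is solved within $t$ rounds using only its own subtree. This event is unchanged when all vectors in the subtree are multiplied by a fixed sign vector. It is therefore independent of the vertex's own vector. So the solved children of any vertex carry independent uniform vectors, and Lemma 1 applies.

The increasing limit $q=\lim_tq_t$ thus satisfies $q\ge\epsilon$ and
$$q\ge\Psi_p(q):=(1-2^{1-r/2})\int_0^1\frac{k(s)}c\Pr\big({\rm Bin}(k(s)-1,q)\ge n_\delta\big)\,ds. \tag{3}$$
Let $\bar q=\liminf_pq>0$, and let $s_*$ be the length of the initial interval on which $2\kappa(s)\bar q>R$. The binomial probability tends to one for almost every $s$ with $2\kappa(s)\bar q>(1+\delta)R$. Fatou's lemma, followed by $\delta\to0$, gives $\bar q\ge\ell(s_*)$. In the same way, the root is solved with probability at least $s_*-o(1)$.

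Suppose that $s_*<s_{\rm loc}(R')$ for some $R'>R$. For $s$ between these two numbers,
$$2\kappa(s)\bar q\le R\quad\text{and}\quad2\kappa(s)\ell(s)\ge R'.$$
Hence $\ell(s)\ge\bar qR'/R$. Letting $s\downarrow s_*$ contradicts $\bar q\ge\ell(s_*)$. Thus $s_*\ge s_{\rm loc}(R+)$.

*Upper bound.* We may assume $s_{\rm loc}(R)<1$. By right-continuity, there are continuity points $s$ of $\kappa$ with $g'(s)<R$ arbitrarily close to $s_{\rm loc}(R)$. Fix one. Choose $a>\ell(s)$ and $\delta>0$ such that
$$2\kappa(s)a<(1-4\delta)R,$$
and let $\epsilon<a-\ell(s)$. In addition to the cue, disclose the vector of every vertex of rank at most $s$. This can only help the read-out.

For a non-root vertex $v$, let $D_v^t$ consist of the shape, the bonds and the disclosed vectors of its subtree down to depth $t$. The pair $(\xi_v,D_v^t)$ is gauge symmetric. We claim that, for all sufficiently large $p$,
$$I(U\cdot\xi_v;U,D_v^t)\le ah\qquad\text{for every }t. \tag{4}$$

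Condition on whether $v$ is disclosed and, if $t\geq1$, on its number $n$ of children. Both are independent of $(U,\xi_v)$. The disclosed case contributes at most $(\ell(s)+\epsilon+o(1))h$. For $t=0$ the other case contributes nothing. For $t\ge1$, an undisclosed vertex has
$$n\le k(s)=\big(2\kappa(s)/R+o(1)\big)r,\qquad\text{so}\qquad n\,ah\le(1-4\delta)p .$$
If (4) holds at depth $t-1$, Lemma 3 bounds the contribution of this case by $o(h)$, uniformly in $t$. This proves (4) by induction.

Now apply the second conclusion of Lemma 3 to an undisclosed root. Its overlap is $o(1)$, uniformly in $t$. Hence $m_{\rm loc}\le s+\epsilon+o(1)$. ∎

### 3.3. The entropy of the synapses

One can describe the bonds by listing the vectors on $A_s$ and then every bond not inside $A_s$. Therefore
$$H(J|G)\le H(J,\xi_{A_s}|G)\le Mh\,[Rs+1-g(s)+o(1)]. \tag{5}$$
The best description of this form turns out to be optimal.

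**Proposition.** *Under (1),*
$$\frac{H(J|G)}{Mh}\to F(R):=\min_{0\le s\le1}[Rs+1-g(s)].$$
*For every minimizer $s$, one has $H(\xi_{A_s}|G,J)=o(pN)$.*

*Proof.* By (5), both statements follow from a matching lower bound on $H(J|G)$. We disclose every vector that is cheap to describe, and show that each bond with an undisclosed endpoint still has nearly full entropy.

Order and orient the edges at random. Regard $G$ as the resulting list $e_1,\dots,e_M$, with bonds $J_1,\dots,J_M$. Fix $\delta>0$, and let $V,V',V_1,V_2,\dots$ be further independent vertices with law $\pi$.

*Step 1: disclosure.* We combine the disclosure with the pinning argument of [23, 24]. Start from $K_0=\emptyset$ and $\mathcal O_0=(G,J)$, and set
$$K_{n+1}=K_n\cup\{V_{n+1}\}\cup\{i:\Pr(\xi_i|\mathcal O_n)>2^{-\delta p}\},$$
$$\mathcal O_{n+1}=(\mathcal O_n,V_{n+1},K_{n+1},\xi_{K_{n+1}}).$$
The probabilities $\Pr(V\in K_{n+1}\setminus K_n)$ sum to at most one. Also,
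$$I(\xi_V;\xi_{V'}|V,V',\mathcal O_n)\le H(\xi_V|V,\mathcal O_n)-H(\xi_V|V,\mathcal O_{n+1}),$$
and the right-hand sides sum to at most $p$. So there is a deterministic $n<p^2$ with
$$\Pr(V\in K_{n+1}\setminus K_n)+I(\xi_V;\xi_{V'}|V,V',\mathcal O_n)\le2/p. \tag{6}$$

For this $n$, put $K=K_n$, $\tau=(V_1,K_1,\dots,V_n,K_n)$ and $W=(\tau,\xi_K)$. Then $\mathcal O_n$ is equivalent to $\mathcal O=(G,J,W)$. Since the sets are nested, for large $N$
$$H(\tau)\le N\log p^2+p^2\log N=O(N\log p).$$
Given $(G,J,\tau)$, describe the disclosed vectors in their order of disclosure. Apart from those at $V_1,\dots,V_n$, each belongs to a known list of at most $2^{\delta p}$ candidates. Hence
$$H(W|G,J)\le H(\tau)+\delta pN+p^3=(\delta+o(1))pN. \tag{7}$$

*Step 2: a fresh bond.* We claim that, uniformly over sets $S=S(\mathcal O,V,V')$ of at most $b$ integers,
$$\Pr(\xi_V\cdot\xi_{V'}\notin S)\ge\mathbb E[1-\pi(K)^2]-o(1). \tag{8}$$
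Let $\nu_V$ be the law of $\xi_V$ given $(\mathcal O,V)$, restricted to atoms of size at most $2^{-\delta p}$. By (6), the probability that $V\notin K$ and $\xi_V$ is not such an atom is at most $2/p$. By (6) and Pinsker's inequality, treating $\xi_V$ and $\xi_{V'}$ as independent given $(\mathcal O,V,V')$ changes probabilities by $o(1)$. Therefore
$$\Pr(V\notin K,\ \xi_V\cdot\xi_{V'}\in S)\le\mathbb Ef(\nu_V,\xi_{V'})+o(1).$$
Given $(\xi,\mathcal O,V)$, the vector $\xi_{V'}$ has law $\sum_i\pi(i)\delta_{\xi_i}$. This tends in probability to the uniform law as $N\to\infty$, because $\max_i\pi(i)\to0$. By Lemma 2(a), the right-hand side is $o(1)$. The same holds with $V$ and $V'$ exchanged, which proves (8).

*Step 3: the actual bonds.* Let $Q$ be the law of $M$ independent pairs, each distributed as $(V,V')$. The law of $G$ is $Q$ conditioned on the prescribed degrees and on simplicity. By Stirling's bounds, the degrees have $Q$-probability
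$$\frac{(2M)!}{\prod_ik_i!}\prod_i\pi(i)^{k_i}\ge\prod_i\frac1{e\sqrt{k_i+1}} .$$
Together with McKay's estimate and Jensen's inequality, this bounds the relative entropy: ${\rm KL}(G\|Q)=O(N\log p)$.

Let $\Delta_j$ be the total variation distance between the laws of $(\xi,\tau,e_{<j},e_j)$ and $(\xi,\tau,e_{<j},(V,V'))$. Since $G$ and $\xi$ are independent, $I(G;\xi,\tau)\le H(\tau)$. Pinsker's inequality and the chain rule give
$$\sum_j\Delta_j^2\le{\rm KL}(G\|Q)+I(G;\xi,\tau)=O(N\log p)=o(M).$$
So the average of the $\Delta_j$ is $o(1)$.

Put $\mathcal F_j=(W,e_{<j},J_{<j})$. This is a function of $(\xi,\tau,e_{<j})$, and also a function of $\mathcal O$. Let $S_j(e)$ be the set of values $z$ with $\Pr(J_j=z|\mathcal F_j,e_j=e)>1/b$, taken to be empty if the conditioning has probability zero. Applying (8) to $S_j(V,V')$ gives
$$H(J_j|\mathcal F_j,e_j)\ge\log b\,\Pr\big(J_j\notin S_j(e_j)\big)\ge\log b\,\big(\mathbb E[1-\pi(K)^2]-\Delta_j-o(1)\big). \tag{9}$$

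*Step 4: summation.* The chain rule gives
$$H(G,J,W)=H(W)+\sum_jH(e_j|\mathcal F_j)+\sum_jH(J_j|\mathcal F_j,e_j).$$
Here $H(W)\ge pN-H(\xi|W)\ge p\,\mathbb E|K|$. The first sum is at least $H(G|\xi,\tau)\ge H(G)-H(\tau)$, and the second is bounded below by (9). On the other hand,
$$H(G,J,W)=H(G)+H(J|G)+H(W|G,J).$$
Using (7), we obtain
$$\frac{H(J|G)}{Mh}\ge\mathbb E\Big[R\frac{|K|}N+1-\pi(K)^2\Big]-\delta R-o(1).$$
Since $\pi(K)\le\ell(|K|/N)+o(1)$, the expectation is at least $F(R)-o(1)$. Finally let $\delta\to0$. ∎

### 3.4. Unrestricted read-outs

The function $F$ is concave. Its minimizer is unique wherever $F$ is differentiable, and so for all but countably many $R$.

**Theorem 2.** *Assume (1), and suppose that $g(s)-Rs$ has a unique maximizer $s_{\rm opt}(R)$ on $[0,1]$. Then $m_{\rm opt}\to s_{\rm opt}(R)$.*

*Proof.* By symmetry it suffices to consider pattern 1. We keep the graph and vary the number of patterns, using the monotonicity of entropy increments familiar from random walks [25]. Let $J^{[n]}$ be the bonds built from the first $n$ patterns. Choose $0<R_-<R<R_+$ and integers $p_\pm\sim pR_\pm/R$. Since $\log p_\pm\sim\log p$, the Proposition applies to $J^{[p_\pm]}$ with rates $R_\pm$. Let $s_\pm$ be corresponding minimizers, and put $A=A_{s_+}$.

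*Lower bound.* Expand the entropy of the $p_+$ patterns on $A$ by the chain rule, starting from the last pattern. Conditioning on the whole of the patterns beyond the $n$th reduces the bonds to $J^{[n]}$. Thus
$$o(pN)=H(\xi_A^1,\dots,\xi_A^{p_+}|G,J^{[p_+]})\ge\sum_{n=p+1}^{p_+}H(\xi_A^n|G,J^{[n]})\ge(p_+-p)\,H(\xi_A^1|G,J^{[p]}).$$
The last step uses symmetry, and the fact that adding independent patterns cannot increase the information about $\xi^1$. So $H(\xi_A^1|G,J)=o(N)$.

The event $i\in C$ is independent of $C\setminus\{i\}$. Hence
$$H(\xi_A^1|G,J)\ge\mathbb E_C\sum_{i\in A\cap C}H(\xi_i^1|G,J,\xi_{C\setminus\{i\}})\ge\epsilon\sum_{i\in A}H(\xi_i^1|\mathcal D). \tag{10}$$
The bits on $A$ can therefore be guessed with $o(N)$ expected errors, and $m_{\rm opt}\ge s_+-o(1)$.

*Upper bound.* Put $E_n=H(J^{[n]},\xi_C^1,\dots,\xi_C^n|G,C)$. The increment $E_n-E_{n-1}$ is the information that the data for $n$ patterns carry about one of them. It is nonincreasing in $n$, by data processing. Consequently
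$$(p-p_-)\,I(\xi^1;\mathcal D)\le E_p-E_{p_-}\le\epsilon pN+Mh\,[F(R)-F(R_-)+o(1)].$$
Since $F(R)-F(R_-)\le(R-R_-)s_-$, and the bits $\xi_i^1$ are independent,
$$\frac1N\sum_iI(\xi_i^1;\mathcal D)\le s_-+\frac{\epsilon R}{R-R_-}+o(1). \tag{11}$$
By (10), the set $A$ already contributes $s_+-o(1)$ to the left-hand side. Pinsker's inequality on the remaining neurons gives
$$m_{\rm opt}\le s_++\Big[2\Big(s_--s_++\frac{\epsilon R}{R-R_-}\Big)\Big]^{1/2}+o(1).$$
Let $\epsilon\to0$ and then $R_\pm\to R$. By compactness and uniqueness, $s_\pm\to s_{\rm opt}(R)$. ∎

## 4. Phase diagram and optimal degree distribution

The boundaries of recall with overlap one are
$$R_{\rm loc}=\inf_{0<s<1}g'(s),\qquad R_{\rm opt}=\inf_{0\le s<1}\frac{1-g(s)}{1-s}.$$

**Corollary.** *Assume (1).*

*(a) The overlap $m_{\rm loc}$ tends to one if $R<R_{\rm loc}$, and stays bounded away from one if $R>R_{\rm loc}$. The same holds for $m_{\rm opt}$ and $R_{\rm opt}$. Moreover, $R_{\rm loc}\le R_{\rm opt}\le1$.*

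*(b) $R_{\rm loc}=1$ if and only if the limiting distribution of $k/\langle k\rangle$ has density $\frac12x^{-3}$ on $x\ge\frac12$.*

*(c) If that limiting distribution has finite variance, then $m_{\rm loc}\to0$ for every $R>0$.*

*Proof.* (a) The local statements follow from Theorem 1. For $R<R_{\rm opt}$, the unique maximizer in Theorem 2 is $s=1$. For $R>R_{\rm opt}$, take $R_-\in(R_{\rm opt},R)$ in (11), whose derivation did not use uniqueness. Then $s_-<1$, and Fano's inequality keeps the overlap away from one. Finally, $(1-g(s))/(1-s)$ is an average of $g'$, and equals one at $s=0$.

(b) Since $\int_0^1g'=1$, one has $\inf g'=1$ exactly when $g(s)=s$. This means $\kappa(s)=1/(2\sqrt s)$, which is the stated distribution.

(c) By the Cauchy–Schwarz inequality, $g(s)/s\le\int_0^s\kappa^2\to0$ as $s\to0$. So $g'(s)<R$ at arbitrarily small $s$, and $s_{\rm loc}(R)=0$. ∎

Consider now the family studied in [6]: $P(k)\propto k^{-\gamma}$ for $k\ge k_0$, with $\gamma>2$ and $k_0$ growing with $p$. Its profile gives
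$$\kappa(s)=\frac{\gamma-2}{\gamma-1}\,s^{-1/(\gamma-1)},\qquad g(s)=s^\theta,\qquad\theta=\frac{2(\gamma-2)}{\gamma-1}.$$
The distribution $P(k)\propto[k(k+1)(k+2)]^{-1}$ for $k\geq k_0$, also used in [6], has the profile of $\gamma=3$. Poissonian and regular graphs have $g(s)=s^2$. Theorems 1 and 2 give the following limits.

| Degree distribution | Best local overlap | Best unrestricted overlap |
|---|---|---|
| $2<\gamma<3$ | $\min\{1,(\theta/R)^{(\gamma-1)/(3-\gamma)}\}$ | the same |
| $\gamma=3$ | $1$ for $R<1$, and $0$ for $R>1$ | the same |
| $\gamma>3$, Poissonian, regular | $0$ for all $R>0$ | $1$ for $R<1$, and $0$ for $R>1$ |

The local capacity $R_{\rm loc}$ rises continuously to one as $\gamma\uparrow3$, and is zero beyond. For $\gamma<3$ the hubs take too many synapses, and the least connected neurons fail first. For $\gamma>3$ the information is present in the bonds, but no local process can begin to extract it.

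For fat tails, the size of the cue is immaterial.

**Lemma 4.** *Take the above power laws with $2<\gamma<3$, or with $\gamma=3$ and $R<1$. Then the cascade achieves the tabulated overlap for every positive sequence $\epsilon=\epsilon_p\to0$.*

*Proof.* The lower bound in Theorem 1 used the cue only to ensure $\bar q>0$. We have $k_0=(\theta/R+o(1))r$ and, uniformly in $x\ge k_0$,
$$\frac1c\sum_{k\ge x}kP(k)=(1+o(1))(k_0/x)^{\gamma-2}.$$
For $k\ge(1+2\delta)r/q$, Chebyshev's inequality shows that the binomial probability in (3) is $1-o(1)$, uniformly in $q$. So for a small constant $q_*>0$, uniformly in $0<q\le q_*$,
$$\Psi_p(q)\ge(1-o(1))\Big(\frac{\theta q}{(1+2\delta)R}\Big)^{\gamma-2}.$$
In both cases this exceeds $q$ for large $p$, provided $\delta$ and $q_*$ are small enough. Since $q\ge\epsilon_p>0$, inequality (3) forces $q>q_*$. ∎

## 5. Comparison with growing networks

The exponent 3 is the one produced by Barabási–Albert growth [20]. As pointed out in [6], grown graphs have degree correlations that the ensemble of section 2 lacks. They too can be read up to the Shannon limit. Here a noisy copy of a single pattern is a sufficient cue, as one expects of an associative memory.

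Start from a complete graph on $2k_0+1$ neurons. Each new neuron chooses $k_0$ parents independently, with probabilities proportional to their current degrees. Repeated choices count as multiple edges with the same bond. Neurons are labelled in order of arrival. The mean degree is $2k_0$, so $R_p=r/k_0$.

The cue is now a vector $y\in\{-1,1\}^N$ whose bits agree with those of one pattern $\xi^\mu$ independently, with probability $(1+\epsilon)/2$.

**Theorem 3.** *Suppose that $r/k_0\to R<1$, and fix $\eta>0$. For every sufficiently large $p$ there is an algorithm that computes $\sigma\in\{-1,1\}^N$ from $(G,J,y)$ in $O_{p,\eta}(N)$ operations and satisfies, for every $\mu$ and every fixed $\epsilon>0$,*
$$\liminf_{N\to\infty}\Pr\big(N^{-1}\sigma\cdot\xi^\mu\ge1-\eta\big)\ge1-\eta .$$

*Proof.* Choose $0<\delta\le1$ and $0<\zeta\le\min\{1/20,\eta/5\}$ with $(1+\delta)R<1-\zeta$. Suppose first that the vectors of the oldest $n_0$ neurons are known. Visit the others in order of arrival, and solve each from its solved parents whenever the solution is unique.

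Consider a class of neurons whose membership is decided on arrival. Let $z_n$ be its share of the total degree $2k_0n$ when $n$ neurons are present, and let $\chi$ indicate that the next neuron joins it. The growth rule gives
$$\mathbb E[z_{n+1}-z_n|\text{past}]=\frac{\mathbb E[\chi|\text{past}]-z_n}{2(n+1)},\qquad|z_{n+1}-z_n|\le\frac1{n+1}. \tag{12}$$

First take the class of neurons storing $x$, with share $\nu_n(x)$, and put $w_n=(\nu_n(x)-2^{-p})^2$. By (12),
$$\mathbb E[w_{n+1}|\text{past}]\le\frac n{n+1}w_n+\frac1{(n+1)^2}.$$
So $\mathbb Ew_n\to0$, and $w_n+1/n$ is a nonnegative supermartingale. Hence $\nu_n(x)\to2^{-p}$ almost surely.

Next let $u_n$ be the share of the unsolved neurons, so that $u_{n_0}=0$. Suppose that
$$u_n\le\zeta,\qquad\max_x\nu_n(x)\le(1+\zeta)2^{-p}. \tag{13}$$
Then at least $n_\delta$ of the next neuron's choices are solved, with probability $1-o(1)$. Given which choices are solved, their vectors are independent, each with density at most $(1+\zeta)/(1-\zeta)$ relative to the uniform law. By Lemma 1, the next neuron remains unsolved with probability at most
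$$f_p=o(1)+2^{1-r/2}(21/19)^{n_\delta}=o(1).$$

Take $p$ so large that $f_p\le\zeta/2$. By (12), the process $(u_n-f_p)_+^2+1/n$, stopped when (13) first fails, is a nonnegative supermartingale. It starts at $1/n_0$. The probability of stopping with $u_n>\zeta$ is therefore at most $4/(n_0\zeta^2)$. The probability that the second condition in (13) fails at some $n\ge n_0$ also tends to zero as $n_0\to\infty$.

We can thus fix $n_0$, independently of $N$, so that $u_N\le\zeta$ with probability at least $1-\eta$. Every degree is at least $k_0$, so at most $2\zeta N$ neurons are then unsolved. Whatever values they receive, each pattern is reproduced with overlap at least $1-4\zeta$.

The algorithm runs this procedure for all $2^{pn_0}$ assignments to the oldest neurons, treating a neuron with inconsistent equations as unsolved. This produces a list of $p2^{pn_0}$ candidate patterns. The list has bounded size and does not depend on the noise in $y$. Hence every candidate satisfies
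$$N^{-1}\sigma\cdot y-\epsilon N^{-1}\sigma\cdot\xi^\mu\to0$$
in probability as $N\to\infty$. The algorithm returns the candidate with the largest $\sigma\cdot y$. Since $4\zeta<\eta$, the claim follows. ∎

The range $R<1$ cannot be extended beyond $R=1$. The bonds carry at most $(1/R+o(1))pN$ bits, and one cue for each pattern adds $O(\epsilon^2)pN$ bits. For $R>1$ and small $\epsilon$ and $\eta$, Fano's inequality rules out the conclusion of Theorem 3 for any algorithm.

## 6. Conclusions

For Hebbian networks on random graphs with prescribed degrees, at large connectivity and loads of order $\log p$, we have found the best local and unrestricted recall overlaps at all but countably many rates. This answers the closing question of [6] when the read-out may be chosen freely. With degree exponent 3, local recall has overlap tending to one up to
$$p\sim\tfrac14\langle k\rangle\log_2\langle k\rangle,$$
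and no read-out of these synapses can go further. No other limiting degree distribution in the ensemble allows this locally.

The results have several limitations. The cascade uses exact bond values and searches $2^p$ vectors per neuron, and the constant in Theorem 3 is larger still. The limit $p\to\infty$ is approached slowly, since the estimates involve ratios such as $\log\log p/\log p$. An overlap that vanishes in this limit may be positive at each finite $p$, as predicted in [6]. The impossibility result for finite variance concerns local read-outs, and says nothing about general polynomial-time algorithms. Finally, the uniqueness of the exponent 3 is proved only for graphs that are uniform given their degrees. Whether a read-out with cost polynomial in $p$ can keep a comparable advantage from fat tails remains open.

## References

[1] Hopfield J J 1982 *Proc. Natl Acad. Sci. USA* **79** 2554

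[2] Amit D J, Gutfreund H and Sompolinsky H 1985 *Phys. Rev. Lett.* **55** 1530

[3] Derrida B, Gardner E and Zippelius A 1987 *Europhys. Lett.* **4** 167

[4] Watkin T L H and Sherrington D 1991 *Europhys. Lett.* **14** 791

[5] Wemmenhove B and Coolen A C C 2003 *J. Phys. A: Math. Gen.* **36** 9617

[6] Pérez Castillo I, Wemmenhove B, Hatchett J P L, Coolen A C C, Skantzos N S and Nikoletopoulos T 2004 Analytic solution of attractor neural networks on scale-free graphs, arXiv:cond-mat/0404018

[7] McGraw P N and Menzinger M 2003 Topology and computational performance of attractor neural networks, arXiv:cond-mat/0304021

[8] Kim D-H, Park J and Kahng B 2016 Enhanced storage capacity with errors in scale-free Hopfield neural networks: an analytical study, arXiv:1608.01071

[9] Löwe M and Vermet F 2013 Capacity of an associative memory model on random graph architectures, arXiv:1303.4542

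[10] Goldt S, Krzakala F, Zdeborová L and Brunel N 2021 Bayesian reconstruction of memories stored in neural networks from their connectivity, arXiv:2105.07416

[11] Cavaliere A G, Nagasawa R, Yokoi S, Obuchi T and Yoshino H 2025 Graphical model for factorization and completion of relatively high rank tensors by sparse sampling, arXiv:2510.17886

[12] Erdős P and Rényi A 1963 *Publ. Math. Inst. Hung. Acad. Sci.* **8** 229

[13] Scarlett J and Cevher V 2017 Phase transitions in the pooled data problem *Advances in Neural Information Processing Systems* **30**

[14] Niles-Weed J and Zadik I 2021 It was "all" for "nothing": sharp phase transitions for noiseless discrete channels, arXiv:2102.12422

[15] Meka R, Jain P and Dhillon I S 2009 Matrix completion from power-law distributed samples *Advances in Neural Information Processing Systems* **22** 1258

[16] Amini H 2010 *Electron. J. Combin.* **17** R25

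[17] Luby M G, Mitzenmacher M, Shokrollahi M A and Spielman D A 2001 *IEEE Trans. Inf. Theory* **47** 569

[18] Häger C, Pfister H D, Graell i Amat A and Brännström F 2015 Density evolution for deterministic generalized product codes on the binary erasure channel at high rates, arXiv:1512.00433

[19] Méasson C, Montanari A and Urbanke R 2008 *IEEE Trans. Inf. Theory* **54** 5277

[20] Barabási A-L and Albert R 1999 *Science* **286** 509

[21] McKay B D 1985 *Ars Combin.* **19A** 15

[22] van der Hofstad R 2024 *Random Graphs and Complex Networks* vol 2 (Cambridge: Cambridge University Press) ch 4

[23] Montanari A 2008 *Eur. Trans. Telecommun.* **19** 385

[24] Coja-Oghlan A, Krzakala F, Perkins W and Zdeborová L 2018 *Adv. Math.* **333** 694

[25] Kaimanovich V A and Vershik A M 1983 *Ann. Probab.* **11** 457
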